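# The Approximation Threshold of Sigmoidal Programs with Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing a weighted sum of rescaled copies of a nondecreasing sigmoidal function $f$ subject to nonnegative linear constraints. This problem models bandwidth allocation and production with economies of scale. Normalize $f$ so that $f(x)/x$ has maximum value $1$ at $x=1$. Suppose each variable enters at most $k$ constraints, with coefficients at most $1$ and integer capacity $C$. Assuming P $\ne$ NP, we show that for every such $f$ and all large $k$, the best polynomial time approximation ratio is

$$\sup_{0<x\le1}\frac{f(x)}{x}\,\lambda\!\left(\frac{x\ln k}{C}\right),\qquad\text{where }\lambda(t)\in(0,1)\text{ solves }\lambda-1-\ln\lambda=t,$$

up to a factor $1\pm\epsilon$ in $\ln k$ and an additive error $k^{-\delta(\epsilon)}$. Rounding the solution of one convex program attains this ratio. A second formula, accurate within polylogarithmic factors, also covers ratios that are polynomially small in $k$. For differing nondecreasing sigmoids with returns to scale of degree at most $p>1$, under $m$ arbitrary packing constraints, the best ratio is asymptotic to $\kappa_p(\ln m)^{1-p}$ for an explicit constant $\kappa_p$, unless NP $\subseteq$ BPP.

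## 1 Introduction

### 1.1 Overview

Many activities repay a small investment poorly, a moderate one well, and a large one poorly again. Udell and Boyd (2015) named the problem of maximizing a sum of such returns *sigmoidal programming*, and described two extremes. With $m$ linear constraints, the concave envelope relaxation loses at most the nonconvexities of $m$ terms. With no restriction on the constraints, even crude approximation is NP-hard.

The allocation problems that motivate the subject usually lie between these extremes. A network can have as many links as flows, which makes the first result uninformative. The second is proved with a penalty that decreases and then increases, so it does not address increasing utilities. How well can an allocation problem be solved, and how does the answer depend on the shape of the utility?

We answer this question asymptotically for packing constraints and utilities with a common shape $f$. The network enters the answer through one number, $(\ln k)/C$. Here $k$ bounds the number of resources an activity uses, and $C$ is the number of activities of efficient size that a resource can support.

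The optimal algorithm is short. It solves the concave relaxation, scales the solution down, and switches small activities on or off at random. The scaling leaves the spare capacity that a Chernoff bound calls for. Our main contribution is the converse: unless P = NP, no polynomial time algorithm can recover this spare capacity in the worst case. In particular, exploring polynomially many branch and bound nodes cannot asymptotically improve the guarantee obtained by rounding at the root.

### 1.2 Outline

We define the problem in §2, list applications in §3, and review earlier work in §4. The theorems are stated in §5, and the algorithm is given in §6. In §7 we evaluate the threshold for several utilities. Appendix A proves the guarantees, and Appendix B proves the hardness results.

## 2 Problem definition

We consider the problem

$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^n w_i f(x_i)\\ \text{subject to}&Ax\le C\mathbf 1,\quad x\ge0,\end{array}\tag{1}$$

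where $w_i\ge0$, $C$ is a positive integer, and each column of $A\in[0,1]^{m\times n}$ has between $1$ and $k$ nonzero entries. We call the variables *flows* and the constraints *rows*. The optimal value is $P^\star$.

### 2.1 Normalized sigmoids

A Lipschitz function is *sigmoidal* if it is convex up to an inflection point and concave after it. We call $f:\mathbf R_+\to\mathbf R_+$ a *normalized sigmoid* if it is nondecreasing and sigmoidal, has an inflection point in $[0,1]$, and satisfies

$$f(0)=0,\qquad f(1)=1,\qquad f(x)\le x.$$

Thus $x=1$ is an *efficient scale*, where utility per unit of resource is largest. Any bounded, nondecreasing, nonconcave sigmoid vanishing at $0$ takes this form after a change of units. Differences in efficient scale between flows are absorbed into the columns of $A$.

The ratio $f(x)/x$ is nondecreasing on $(0,1]$. On the convex part this follows from $f(0)=0$. On the concave part, $y=(1-t)x+t$ with $t\in[0,1]$ gives $f(y)\ge(1-t)f(x)+t\ge yf(x)/x$.

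The concave envelope $\hat f$ equals $x$ on $[0,1]$ and equals $f$ on $[1,\infty)$. Hence

$$f(y)\ge\frac{f(\xi)}{\xi}\hat f(y)\qquad\text{whenever }0<\xi\le1\text{ and }y\ge\xi.\tag{2}$$

Replacing $f$ by $\hat f$ in (1) gives the *relaxation*, a convex program with solution $\hat x$ and value $\hat P\ge P^\star$.

We assume that utilities and their supergradients can be evaluated in polynomial time, and that inflection points are known. Relaxations and efficient scales can then be computed to any desired accuracy, and we suppress these numerical errors.

### 2.2 The threshold function

For $t>0$, let $\lambda(t)$ be the solution in $(0,1)$ of $\lambda-1-\ln\lambda=t$. This function is decreasing, satisfies $1-\sqrt{2t}\le\lambda(t)\le e^{-t}$, and has $1-\lambda(t)\sim\sqrt{2t}$ as $t\to0$. It also satisfies

$$\lambda(t)=\max_{u>0}\frac{u-t}{e^u-1},\tag{3}$$

because $\lambda(t)(e^u-1)-u+t$ has minimum value $0$, attained at $u=-\ln\lambda(t)$. Define

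$$\alpha_f(\gamma)=\sup_{0<x\le1}\frac{f(x)}x\lambda(\gamma x).\tag{4}$$

Allowing $x>1$ does not change the supremum. By (3), $\alpha_f$ is a supremum of decreasing affine functions, so it is nonincreasing and continuous on $(0,\infty)$.

## 3 Applications

**Network utility maximization.** Let $A$ be the incidence matrix of links and routes. Then $k$ is the length of the longest route, and $C$ is the number of streams a link can carry at the efficient rate. Sigmoidal utilities describe real time traffic (Lee et al 2005, Fazel and Chiang 2005).

**Economies of scale.** Suppose each product of a firm consumes inputs in fixed proportions. Limits on the inputs are then nonnegative linear constraints on output. The condition

$$f_i(tx)\ge t^pf_i(x),\qquad 0\le t\le1,\tag{5}$$

says that returns to scale have degree at most $p$. It holds, for example, for $x^p/(1+x^p)$ and all its rescalings.

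**Admission control.** If $f$ is a unit step at $x=1$, then (1) is a packing integer program of width $C$. Our results extend to this case (§7).

## 4 Related work

**Duality gaps.** Bounds derived from the Shapley–Folkman lemma go back to Aubin and Ekeland (1976). They were refined by Udell and Boyd (2014) and Bi and Tang (2016), and Dubois-Taine and d'Aspremont (2024) give first order methods that attain them. These bounds are additive and grow with the number of constraints.

**Randomized rounding.** Our algorithm adapts the randomized rounding of Raghavan and Thompson (1987) and the pessimistic estimators of Raghavan (1988). For packing integer programs, Bansal et al (2012) obtain the ratio $\Omega(k^{-1/C})$ by deleting items after rounding. We borrow their idea of giving large items priority. Chekuri et al (2020) give further guarantees for large widths. The quantity $(e^{\theta x}-1)/\theta$ behind (3) is the effective bandwidth of Poisson traffic (Hui 1988, Kelly 1991).

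**Hardness of packing.** Set packing corresponds to a step utility with $C=1$. Hazan et al (2006) proved hardness of order $k/\ln k$, and Lee et al (2025) removed the logarithm. Chekuri and Khanna (2004) proved polynomial hardness for fixed widths. We know of no earlier sharp threshold for capacities of order $\ln k$ or larger, even for step utilities.

**Poisson thresholds.** Poisson laws govern the results of Makarychev and Sviridenko (2014) on minimizing convex costs, and of Barman et al (2021) on concave coverage. Those results involve expectations, while ours involves a large deviation rate.

Our reduction follows the partition system construction of Feige (1998), with random sparsification in the manner of Trevisan (2001) and Hazan et al (2006). The new step applies Cramér's change of measure to an arbitrary feasible allocation. It produces an exponential price that bounds the allocation's utility, for every shape $f$ at once.

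## 5 Complexity

An algorithm has *ratio* $r$ if it always returns a feasible point of value at least $rP^\star$. Let $r_f(k,C)$ be the supremum of the ratios of deterministic polynomial time algorithms for (1).

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $\delta>0$ and $k_0$ such that the following holds for all $k\ge k_0$, all integers $C\ge1$, and all normalized sigmoids $f$. If* P $\ne$ NP, *then*

$$\alpha_f\!\left(\frac{(1+\epsilon)\ln k}{C}\right)-k^{-\delta}\ \le\ r_f(k,C)\ \le\ \alpha_f\!\left(\frac{(1-\epsilon)\ln k}{C}\right)+k^{-\delta}.$$

*The lower bound is unconditional. The upper bound holds even for equal weights and $A\in\{0,1\}^{m\times n}$.*

Put $\kappa_p=\sup_{t>0}t^{p-1}\lambda(t)$ for $p\ge1$. Then $\kappa_1=1$ and $\kappa_2\approx0.1619$.

**Corollary 1.** *Assume* P $\ne$ NP. *Fix a normalized sigmoid $f$, and let $k\to\infty$ with $C=C(k)$.*

*(a) If $(\ln k)/C\to\gamma\in(0,\infty)$, then $r_f(k,C)\to\alpha_f(\gamma)$.*

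*(b) If $(\ln k)/C\to0$, $C=k^{o(1)}$, and $f(x)<x$ on $(0,1)$, then $1-r_f(k,C)\sim\sqrt{2(\ln k)/C}$.*

*(c) If $(\ln k)/C\to\infty$ and $f(x)\sim ax^p$ as $x\to0$, with $a>0$ and $p\ge1$, then $r_f(k,C)\sim a\kappa_p(C/\ln k)^{p-1}$.*

**Very small ratios.** The additive error in Theorem 1 hides ratios that are polynomially small in $k$. In that range the integer number of flows that fit in a row matters. Define

$$\beta_f(k,C)=\sup_{B=1,2,\ldots}\ \frac BC\,f\!\left(\frac CB\right)k^{-1/B}.$$

**Theorem 2.** *There is an absolute constant $c_1$ such that, if* P $\ne$ NP, *then for all sufficiently large $k$, all integers $C\ge1$, and all normalized sigmoids $f$,*

$$\frac{\beta_f(k,C)}{c_1\ln k}\le r_f(k,C)\le c_1(\ln k)^2\beta_f(k,C).$$

**Arbitrary packing constraints.** Under (5), we can drop the assumptions of sparsity, capacity, and common shape.

**Theorem 3.** *Fix $p>1$. Consider maximizing $\sum_if_i(x_i)$ subject to $Ax\le c$ and $x\ge0$, where $A\ge0$ has $m$ rows and no zero column, and $c>0$. Suppose each $f_i$ is nondecreasing and sigmoidal, vanishes at $0$, and satisfies (5). Then the ratio*

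$$(1-o(1))\,\kappa_p(\ln m)^{1-p},\qquad m\to\infty,$$

*is achievable in polynomial time. Unless* NP $\subseteq$ BPP, *for no $\epsilon>0$ is the ratio $(1+\epsilon)\kappa_p(\ln m)^{1-p}$ achievable in polynomial time for all large $m$, even when $f_i(x)=w_i\min(x,1)^p$.*

**Constraints with mixed signs.** For a normalized sigmoid, the nonconvexity is $\rho=\max_{0\le x\le1}(x-f(x))$. Udell and Boyd guarantee an error of at most $m\rho$ under any $m$ linear constraints. A simpler reduction shows that no constant factor can be saved in that generality.

**Proposition 1.** *Fix a normalized sigmoid $f$ with $\rho>0$, and $\epsilon\in(0,1)$. Consider feasible programs with $m$ linear equalities and variables in $[0,1]$, each with utility $f$ or $0$. It is NP-hard to find a feasible point within $(1-\epsilon)m\rho$ of the optimal value.*

## 6 Method

The relaxation is too optimistic about small flows, since it credits them with the efficiency of a flow of size $1$. We can correct this by running fewer flows at a higher level $\xi$. A higher level makes the load on each row more variable, however, so more capacity must be left unused. The two factors in (4) express this tradeoff.

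**Algorithm 1** Scale and round

> **given** a level $\xi\in(0,1]$ and $\gamma>0$; set $\lambda=\lambda(\gamma\xi)$
>
> **solve** the relaxation to obtain $\hat x$
>
> **for** each $i$ with $\lambda\hat x_i\ge\xi$, set $X_i=\lambda\hat x_i$
>
> **for** each other $i$, independently set $X_i=\xi$ with probability $\lambda\hat x_i/\xi$, and $X_i=0$ otherwise
>
> **return** $X$, after setting to zero every flow that enters an overloaded row

**Proposition 2.** *Let the objective in (1) be $\sum_iw_if_i(x_i)$, where each $f_i$ is a normalized sigmoid with $f_i(\xi)\ge\phi\xi$ for some $\phi\in[0,1]$. Then the expected value of the output is at least*

$$\phi\left(\lambda(\gamma\xi)-ke^{-\gamma C}\right)\hat P,$$

*and this value can also be obtained deterministically. Nondecreasing concave terms with $f_i(0)=0$ may be included, by always setting $X_i=\lambda\hat x_i$ for them.*

### 6.1 Extension to semidefinite constraints

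The bound on the expected value also holds, with $k=m$, for a constraint $\sum_ix_iA_i\preceq CI$ with $m\times m$ matrices $0\preceq A_i\preceq I$. In this case the algorithm returns $0$ if the rounded point is infeasible. The proof is in Appendix A.

## 7 Examples

**Logistic utilities.** A logistic function, shifted to vanish at $0$ and normalized, has $f'(0)>0$. By Corollary 1(c), the best ratio tends to $f'(0)$ when $C=o(\ln k)$. The unrounded point $\hat x$ already achieves this ratio, since $f\ge f'(0)\hat f$.

**Quadratic returns.** For $p=2$, Theorem 3 gives a ratio of approximately $1/(6.18\ln m)$. The best parameters are $\lambda\approx0.203$ and $\xi\approx0.797/\ln m$.

**Minimum useful rates.** Suppose $f$ vanishes exactly on $[0,x_0]$, with $x_0>0$, and $C$ is fixed. Theorem 2 gives $r_f(k,C)=k^{-1/B+o(1)}$, where $B$ is the largest integer strictly less than $C/x_0$.

**Integer programs.** Theorems 1 and 2 also hold for the unit step. Their upper bounds use only monotonicity, $f(1)=1$, and $0\le f(x)\le x$. Their algorithms apply with $\hat f(x)=\min(x,1)$, $\hat x\le\mathbf 1$, and $\xi=1$, and return binary vectors. So the threshold for packing integer programs is $\lambda((\ln k)/C)$. Its values at $(\ln k)/C=0.01$, $0.1$, and $1$ are about $0.865$, $0.617$, and $0.159$.

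## 8 Conclusion and future work

For sigmoidal programs with packing constraints and a common utility shape, we have determined the asymptotic approximation threshold, and shown that rounding one relaxation attains it. Several questions remain.

**Mixtures of shapes.** Different sigmoids prefer different levels $\xi$. What is the threshold for an arbitrary family of shapes sharing the same rows?

**Short routes.** Our hardness results require large $k$. What are the best ratios for $k=2$ or $k=3$?

**Very small ratios.** Can the logarithmic factors in Theorem 2 be replaced by constants, as they can for set packing?

## A Proofs of the guarantees

**Proof of Proposition 2.** Put $\theta=\ln(1/\lambda)/\xi$, so that $e^{\theta\xi}=1/\lambda$. For $a\in[0,1]$ we claim that

$$\ln\mathbf E\,e^{\theta aX_i}\le a\hat x_i(1-\lambda)/\xi.\tag{6}$$

If $X_i$ is random, the left side is at most $(\lambda\hat x_i/\xi)(e^{\theta a\xi}-1)$, and $e^{\theta a\xi}-1\le a(1/\lambda-1)$ by convexity. If $X_i$ is deterministic, (6) follows from $\lambda\ln(1/\lambda)\le1-\lambda$.

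Let $S_j=(AX)_j$. Since $A\hat x\le C\mathbf1$, independence gives

$$\mathbf E\,e^{\theta(S_j-C)}\le\exp\big((C/\xi)(1-\lambda+\ln\lambda)\big)=e^{-\gamma C}.\tag{7}$$

Conditioning on one random coordinate $X_i$ multiplies this bound by at most $e^{\theta A_{ji}\xi}\le1/\lambda$.

Next, $\mathbf Ef_i(X_i)\ge\phi\lambda\hat f_i(\hat x_i)$. For a random coordinate this follows from $\hat f_i(\hat x_i)\le\hat x_i$. For a deterministic coordinate it follows from (2) and $\hat f_i(\lambda\hat x_i)\ge\lambda\hat f_i(\hat x_i)$. The last inequality alone covers concave terms.

The value of the output is at least

$$\Phi=\sum_iw_if_i(X_i)\Big(1-\sum_{j:A_{ji}>0}e^{\theta(S_j-C)}\Big).$$

We may assume $\lambda>ke^{-\gamma C}$. The preceding bounds then give

$$\mathbf E\Phi\ge(1-ke^{-\gamma C}/\lambda)\,\phi\lambda\hat P.$$

Finally, $\Phi$ is a sum of polynomially many products of functions of single coordinates, so its conditional expectations can be computed. We can therefore fix the coordinates one at a time without decreasing the expectation. □

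For §6.1, replace the inner sum in $\Phi$ by $\operatorname{tr}\exp\theta(\sum_iX_iA_i-CI)$. Tropp (2012, Lemma 3.4) shows that independent random symmetric matrices $Y_i$ satisfy $\mathbf E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbf Ee^{Y_i}$. Applying (6) to the eigenvalues of $A_i$ gives (7) with an extra factor $m$. Conditioning again costs at most $1/\lambda$, since $A_i\preceq I$.

**Lower bound in Theorem 1.** Apply Proposition 2 with $\gamma=(1+\epsilon)(\ln k)/C$ and $\phi=f(\xi)/\xi$, and take the supremum over $\xi$. The additive error is at most $k^{-\epsilon}$. □

**Lower bound in Theorem 2.** Write $L=\ln k$. Terms with $B<C$ in the definition of $\beta_f$ are at most the term with $B=C$. So fix $B\ge C$, and put

$$\xi=C/B,\qquad\phi=f(\xi)/\xi,\qquad\lambda=k^{-1/B}/(8eL).$$

If the flows with $\lambda\hat x_i\ge\xi$ contribute at least half of $\hat P$, then by (2) the feasible point $\lambda\hat x$ has value at least $\phi\lambda\hat P/2$.

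Otherwise set those flows to zero, and round the rest as in Algorithm 1, using the following deletion rule. Call a nonzero entry $A_{ji}$ *large* if it is at least $1/L$, and *small* otherwise. Row $j$ deletes an active flow with a large entry if it has at least $B$ other active flows with large entries. It deletes a flow with a small entry if the row is overloaded. An overloaded row thus retains at most $B$ flows, so the result is feasible.

Condition on flow $i$ being active. The expected number of other active flows with large entries in row $j$ is at most $\lambda BL$. If $A_{ji}$ is large, the probability that row $j$ deletes flow $i$ is therefore at most

$$(\lambda BL)^B/B!\le(e\lambda L)^B\le1/(8k).$$

If $A_{ji}$ is small, the conditional form of (7) bounds this probability by $\lambda^{-1/L}(e\lambda)^B$. This is also at most $1/(8k)$ for large $k$. So each active flow survives with probability at least $7/8$, and the expected value is at least $7\phi\lambda\hat P/16$.

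The two deletion bounds are expectations of an elementary symmetric polynomial and of an exponential in the activity indicators. Their conditional expectations can be computed, so the algorithm can again be made deterministic. Taking the supremum over $B$ completes the proof. □

**The algorithm in Theorem 3.** Let $u_i=\min_{j:A_{ji}>0}c_j/A_{ji}$. Replacing $f_i(x)$ by $f_i(\min(x,u_i))$ preserves sigmoidality and does not change the problem.

If the resulting function is concave, put $d_i=u_i$. Otherwise let $d_i$ be the largest maximizer of $f_i(x)/x$ on $(0,u_i]$. Measure flow $i$ in units of $d_i$, and divide row $j$ by $c_j$. Now $C=1$, all coefficients are at most $1$, and every nonconcave term is a multiple of a normalized sigmoid.

By (5), Proposition 2 applies with $\phi=\xi^{p-1}$ and $k=m$. Take $\gamma=\ln m+p\ln\ln m$ and $\xi=t_p/\gamma$, where $t_p$ attains the supremum defining $\kappa_p$. For large $m$, the ratio is at least $\kappa_p\gamma^{1-p}-(\ln m)^{-p}$. □

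**Proof of Corollary 1.** Part (a) follows from Theorem 1 and the continuity of $\alpha_f$.

For (b), fix $x_0\in(0,1)$. Then

$$\lambda(\gamma)\le\alpha_f(\gamma)\le\max\{f(x_0)/x_0,\ \lambda(\gamma x_0)\}.$$

Letting $\gamma\to0$ and then $x_0\to1$ shows that $1-\alpha_f(\gamma)\sim\sqrt{2\gamma}$.

For (c), points $x\ge x_0$ contribute at most $e^{-\gamma x_0}$ to (4). Substituting $t=\gamma x$ for $x<x_0$, and letting $\gamma\to\infty$ and then $x_0\to0$, gives $\alpha_f(\gamma)\sim a\kappa_p\gamma^{1-p}$.

In both cases $k^{-\delta}$ is negligible, and $\epsilon$ is arbitrary. □

## B Hardness of approximation

### B.1 Results we use

A *projection game* is a bipartite graph with a left alphabet, a right alphabet of size $q$, and a map $\pi_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

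**Fact 1** (Raz 1998, applied to the bounded occurrence formulas of Feige 1998). There is an absolute constant $A_0$ such that, for each fixed $\sigma\in(0,1/2]$, it is NP-hard to distinguish value $1$ from value at most $\sigma$. This holds for simple biregular games whose degrees and alphabet sizes are at most $\sigma^{-A_0}$.

**Fact 2** (Dinur and Steurer 2014). For each fixed $a>0$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-a}$, for games of size $N$ with alphabet sizes at most $N$.

**Fact 3** (Blumer et al 1989). There is an absolute constant $c_0$ with the following property. Let $L,t\ge1$, and draw at least $c_0(d+t)Le^L$ independent points from any distribution on $\mathbf R^d$. With probability at least $1-e^{-t}$, every open halfspace of probability greater than $e^{-L}$ contains a sampled point.

### B.2 The construction

Given a game and an integer $C$, create a flow $(u,r,a)$ for each left vertex $u$, each $r\in\{1,\ldots,C\}$, and each left label $a$. Its weight is the fraction of edges incident to $u$. For each $u$ and $r$, add the row

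$$\textstyle\sum_ax_{u,r,a}\le C.\tag{8}$$

Now fix a right vertex $v$ of degree $D$. A *slot* is a pair $h=(r,b)$, where $b$ is a right label. For each edge $e=(u,v)$, slot $h$ contains the *bundle* of flows

$$\{(u,r,a):\pi_e(a)=b\}.$$

There are $Cq$ slots, each with $D$ bundles. Bundles may be empty.

A *random row* at $v$ picks one bundle from each slot, uniformly and independently. It requires the rates of the chosen bundles to sum to at most $C$. We add a sample of these rows for each $v$.

View each such row as an indicator vector of bundles in $\mathbf R^{CqD}$. We call the sample an *$L$-net* if it satisfies the conclusion of Fact 3. If the game is simple, no flow occurs twice in a row, so $A$ is binary. The construction does not depend on $f$.

**Games of value one.** Given a satisfying labeling, set $x_{u,r,a}=1$ when $a$ is the label of $u$, and set all other flows to $0$. A bundle in slot $(r,b)$ has rate $1$ if $b$ is the label of $v$, and rate $0$ otherwise. Every possible random row thus has load exactly $C$, and (8) holds. Hence

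$$P^\star\ge C.\tag{9}$$

### B.3 A converse to the Chernoff bound

A point that satisfies an $L$-net overloads a random row with probability at most $e^{-L}$. The next lemma shows that a truncated exponential moment must account for this small probability. The truncation makes the statement uniform over all distributions of rates.

**Lemma 1.** *Let $0<\epsilon<1$, $L\ge128/\epsilon^2$, $M=\epsilon^2L/64$, and $T\ge L$. Let $X_h$ be finitely many independent, bounded, nonnegative random variables with $\Pr(\sum_hX_h>C)\le e^{-L}$. Then there is $\theta\in(0,T/C]$ such that $Z_h=\min(\theta X_h,M)$ satisfies*

$$\Lambda:=\sum_h\ln\mathbf Ee^{Z_h}\le\theta C(1+L/T)-(1-\epsilon)L.\tag{10}$$

*Proof.* For $\theta\ge0$, let $Z=\sum_hZ_h$, and let $Q$ be the probability measure with density $e^{Z-\Lambda}$. The $Z_h$ remain independent under $Q$. Put $\mu=\mathbf E_QZ$ and $H=\mu-\Lambda$.

We first bound the variance under $Q$. Let $\psi_h(s)=\ln\mathbf Ee^{sZ_h}$. Its second and third derivatives are the variance and third central moment of a variable in $[0,M]$, so $|\psi_h'''|\le M\psi_h''$. For $s\in[0,1]$ this gives

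$$\psi_h''(s)\ge e^{-M(1-s)}\psi_h''(1)\ge s^M\psi_h''(1).$$

Therefore

$$H=\sum_h\int_0^1s\,\psi_h''(s)\,ds\ge\frac{\operatorname{Var}_QZ}{M+2}.\tag{11}$$

The quantity $H$ is continuous in $\theta$ and vanishes at $\theta=0$. Choose the first $\theta\in(0,T/C]$ at which $H=(1-\epsilon/2)L$. If there is none, choose $\theta=T/C$. In either case $0\le H\le(1-\epsilon/2)L$.

Put $z=\epsilon L/4$. Since $M\ge2$, (11) gives $z^2=4ML\ge2\operatorname{Var}_QZ$. Chebyshev's inequality yields $Q(|Z-\mu|<z)\ge1/2$. Returning to the original measure,

$$\Pr(|Z-\mu|<z)\ge\tfrac12e^{-H-z}\ge\tfrac12e^{-(1-\epsilon/4)L}>e^{-L}.$$

On this event, $\theta\sum_hX_h\ge Z>\mu-z$. The hypothesis therefore forces $\mu-z<\theta C$, that is,

$$\Lambda<\theta C+\epsilon L/4-H.$$

If $H=(1-\epsilon/2)L$, this implies (10). Otherwise $\theta C=T$, the right side of (10) equals $T+\epsilon L$, and (10) follows from $H\ge0$. □

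### B.4 Games of small value

**Lemma 2.** *Let $\epsilon,L,M$ be as in Lemma 1, and let $L\le T\le e^{M/2}$. Suppose the game has value at most $\sigma$, and the sample at each right vertex is an $L$-net. Then, for every normalized sigmoid $f$,*

$$P^\star/C\le\alpha_f\big((1-\epsilon)L/C\big)+2L/T+4CT^2\sigma.$$

*Proof.* Write $\alpha$ for the first term on the right, and fix a feasible point $x$. At a right vertex $v$, let $X_h$ be the total rate of a random bundle in slot $h$. Let $U_h$ be the sum of $f$ over the flows in that bundle. By (8), $U_h\le X_h\le C$.

For each edge, the bundles partition the flows at its left endpoint. The objective value therefore equals

$$\mathbf E_v\sum_h\mathbf EU_h,\tag{12}$$

where $v$ is the right endpoint of a uniformly random edge.

Fix $v$. Feasibility and the net property give $\Pr(\sum_hX_h>C)\le e^{-L}$. Take $\theta$, $Z_h$, and $\Lambda$ from Lemma 1, and note that $\Lambda\le2T$. Call slot $h$ *heavy* if $\mathbf Ee^{Z_h}>1+1/T$, and *light* otherwise. Every slot contributes a nonnegative amount to $\Lambda$, and a heavy slot contributes at least $1/(2T)$. So there are at most $4T^2$ heavy slots.

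*Light slots.* Define the price

$$\nu=\sup_{y>0}\frac{f(y)}{e^{\theta y}-1}\le\frac1\theta.$$

By (3) and (4), $\nu(\theta C-(1-\epsilon)L)\le C\alpha$. Hence (10) gives

$$\nu\Lambda\le C(\alpha+L/T).$$

The function $e^{\theta y}-1$ is superadditive on $\mathbf R_+$, so $U_h\le\nu(e^{\theta X_h}-1)$. When $\theta X_h>M$, we use $U_h\le C$ instead. In both cases,

$$U_h\le\Big(\nu+\frac C{e^M-1}\Big)(e^{Z_h}-1).$$

A light slot satisfies $\mathbf Ee^{Z_h}-1\le(1+1/T)\ln\mathbf Ee^{Z_h}$. Also $\Lambda/(e^M-1)\le2T/(T^2-1)\le3/T$. Consequently

$$\sum_{h\text{ light}}\mathbf EU_h\le C\Big(1+\frac1T\Big)\Big(\alpha+\frac{L+3}T\Big)\le C\Big(\alpha+\frac{2L}T\Big).$$

*Heavy slots.* Let $\mathcal L_v$ be the set of labels occurring in heavy slots at $v$, so that $|\mathcal L_v|\le4T^2$. For each left vertex $u$, put

$$g(u)=\max_a\Pr\big(\pi_e(a)\in\mathcal L_v\big),$$

where $e=(u,v)$ is a random edge at $u$. Give $u$ a maximizing label, and give $v$ a random label from $\mathcal L_v$, or any label if the list is empty. The expected fraction of satisfied edges is at least $\mathbf E_ug(u)/(4T^2)$. Hence $\mathbf E_ug(u)\le4T^2\sigma$.

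By (8), $\sum_{r,a}f(x_{u,r,a})\le C^2$. The heavy slots thus contribute at most $C^2\mathbf E_ug(u)\le4C^2T^2\sigma$ to (12). Adding the two contributions proves the lemma. □

**Upper bound in Theorem 1.** Choose $\delta>0$ with $\delta\le\epsilon^2/2048$ and $(18A_0+3)\delta<\epsilon/2$, and let $k$ be large.

If $C>k^{3\delta}$, the claimed upper bound exceeds $1$, because $\alpha_f(\gamma)\ge1-\sqrt{2\gamma}$. So assume $C\le k^{3\delta}$, and put

$$L=(1-\epsilon/2)\ln k,\qquad T=k^{2\delta},\qquad\sigma=k^{-9\delta}.$$

Take a game from Fact 1. Its left degree $D_0$, right degree $D$, and alphabet sizes are at most $k^{9A_0\delta}$. Let $\Delta=\lfloor(k-1)/(2D_0)\rfloor$, and sample $\Delta D$ random rows at a right vertex.

By the choice of $\delta$, we have $\Delta D\ge c_0(CqD+1)Le^L$. So the sample is an $L$-net with probability at least $1-1/e$. The number of rows containing a given bundle is binomial with mean $\Delta\ge\sqrt k$, and exceeds $2\Delta$ with probability at most $e^{-\Delta/3}$. There are $k^{O(1)}$ bundles. Hence some $L$-net uses every bundle at most $2\Delta$ times.

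This pattern has constant size for fixed $k$, and we use it at every right vertex. The reduction is then deterministic and runs in polynomial time. Each flow enters at most $2\Delta D_0+1\le k$ rows, the matrix is binary, and the weights are equal.

A game of value $1$ gives $P^\star\ge C$ by (9). For a game of value at most $\sigma$, apply Lemma 2 with $\epsilon/2$ in place of $\epsilon$. The choice of $\delta$ ensures $T\le e^{M/2}$, and we obtain

$$P^\star/C\le\alpha_f\big((1-\epsilon)(\ln k)/C\big)+(2\ln k+4)k^{-2\delta}.$$

The last term is less than $k^{-\delta}$. An algorithm whose ratio exceeds the claimed bound would therefore distinguish the two cases. □

**Hardness in Theorem 3.** Let $C=1$ and $f(x)=\min(x,1)^p$, so that $\alpha_f(\gamma)\le\kappa_p\gamma^{1-p}$. Take a game from Fact 2 with $\sigma=(\ln N)^{-3p-2}$. For a large constant $K$, put $L=K\ln N$ and $T=L^{p+1}$.

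Sample $\lceil2c_0N^2Le^L\rceil$ rows at each right vertex. By Fact 3, all the samples are $L$-nets with probability $1-o(1)$. For large $N$ we have $N\le m\le N^{K+4}$, so $\ln m\le(1+4/K)L$.

A game of value $1$ gives $P^\star\ge1$. For a game of value at most $\sigma$, Lemma 2 with a small constant $\epsilon'$ gives

$$P^\star\le\kappa_p\big((1-\epsilon')L\big)^{1-p}+O(L^{-p}).$$

For suitable $K$ and $\epsilon'$, and large $N$, this is less than $(1+\epsilon/2)\kappa_p(\ln m)^{1-p}$. An algorithm with the excluded ratio would thus place NP in BPP. □

### B.5 Upper bound in Theorem 2

Write $L=\ln k$ and $\beta=\beta_f(k,C)$. Taking $B=C$ shows that $\beta\ge k^{-1/C}\ge1/k$. If $C>L$, then $\beta\ge1/e$ and the bound is trivial. So assume $C\le L$.

**A game of left degree two.** Take a game $G$ from Fact 1 with $\sigma=k^{-2}$. Form a new game whose right vertices are all the vertices of $G$, and whose left vertices are $k^2$ copies of each edge of $G$. A copy of $e=(u,v)$ takes a label of $u$. It is joined to $u$ by the identity map and to $v$ by $\pi_e$.

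Pad the right alphabets to a common size $q=k^{O(1)}$. Each right degree $D$ lies between $k^2$ and $k^{O(1)}$. Apply the construction of §B.2 with $\Delta D$ rows at each right vertex, where $\Delta=\lfloor(k-1)/4\rfloor$. If $G$ has value $1$, so does the new game, and (9) holds.

**Choosing the rows.** For integers $1\le B<L$, put

$$\mu_B=2(A_1L^2/k)^{1/B},\qquad d_B=\lceil\mu_BD\rceil,$$

where $A_1\ge1$ is an absolute constant chosen below. We require two properties at each right vertex.

1. Each bundle lies in between $\Delta/2$ and $2\Delta$ rows.
2. Suppose $\mu_B\le1$, and $R_0,\ldots,R_B$ are sets of $d_B$ bundles occupying pairwise disjoint sets of slots. Then some row meets every $R_j$.

Property 1 holds with probability $1-o(1)$ by the Chernoff bound.

For property 2, note that $\mu_B\ge1/k$ and $d_B\le2\mu_BD$. The number of choices of the sets is therefore at most

$$(eCq/\mu_B)^{(B+1)d_B}\le\exp(A_2L^2\mu_BD),$$

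where $A_2$ is an absolute constant independent of $A_1$. A random row meets each $R_j$ with probability at least $1-e^{-\mu_B}\ge\mu_B/2$, independently over $j$. For a given choice of sets, the probability that no row meets them all is at most

$$\exp\big(-\Delta D(\mu_B/2)^{B+1}\big)\le\exp(-A_1L^2\mu_BD/10).$$

With $A_1=10(A_2+1)$, a union bound gives property 2 with probability $1-o(1)$.

As before, we fix patterns of constant size with both properties. Each flow then enters at most $4\Delta+1\le k$ rows.

**Bounding the value.** Suppose $G$ has value at most $\sigma$, and fix a feasible point. Summing the rows at a right vertex and using property 1 gives

$$\sum_h\mathbf EX_h\le2C.\tag{13}$$

Say that a flow has *class $B$* if its rate $x$ lies in $(C/(B+1),C/B]$. Such a flow satisfies

$$f(x)\le f(C/B)\le\beta(C/B)k^{1/B}.\tag{14}$$

For $B\ge L$, this is at most $2e\beta x$. By (12) and (13), all such flows together contribute at most $4e\beta C$.

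Now fix $B<L$ and a right vertex. Mark each bundle that contains a flow of class $B$, and let $y_h$ be the fraction of marked bundles in slot $h$. Number the slots so that $y_1\ge y_2\ge\cdots$. We claim that

$$\sum_{h>B}y_h\le2(B+1)\mu_B.\tag{15}$$

If $\mu_B>1$, this follows from (13). Otherwise, deal the slots cyclically into $B+1$ piles. The sum of $y_h$ over each pile is at least $\sum_{h>B}y_h/(B+1)$. If (15) failed, each pile would contain at least $d_B$ marked bundles. By property 2, some row would contain $B+1$ marked bundles, and would be overloaded. This proves (15).

By (8), a bundle contains at most $B$ flows of class $B$. By (14) and (15), flows of this class in the slots $h>B$ contribute at most

$$4(B+1)(A_1L^2)^{1/B}\beta C$$

to $\sum_h\mathbf EU_h$. Summing over $B<L$ gives $O(L^2)\beta C$.

At each right vertex, list the labels of the first $B$ slots for every $B<L$. Each list has at most $L^2$ labels. Left degrees are two, so flows of these classes with an unlisted label at one or both neighbors contribute at most twice the preceding bound.

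It remains to consider flows whose labels are listed at both neighbors. Choosing labels at random from the lists shows that at most a fraction $L^4\sigma$ of the edges of $G$ admit such a flow. By (8), these flows contribute at most $C^2L^4k^{-2}\le\beta C$.

Altogether $P^\star=O(L^2)\beta C$. Comparison with (9) completes the proof. □

### B.6 Proof of Proposition 1

Choose a rational $t=a/b\in(0,1)$ with $t-f(t)\ge(1-\epsilon/4)\rho$. Choose $\sigma$ so small that $\sqrt\sigma$ times the Lipschitz constant of $f$ is at most $\epsilon\rho/4$. Take a game from Fact 1.

At each vertex $v$, introduce a probability vector $z_v$ on its labels, with zero utility. For every edge $e=(u,v)$, require that $\pi_e$ map the distribution $z_u$ to $z_v$. These requirements form $m_0$ linear equalities. If they are infeasible, the game does not have value $1$, so assume they are feasible.

For each right vertex $v$ and each $\omega\in\{1,\ldots,b\}^q$, add a variable with utility $f$, constrained by

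$$y_{v,\omega}=\sum_{j:\,\omega_j\le a}z_{v,j}.$$

Replicate these variables equally until their number $n'$ satisfies $m=m_0+n'\le(1+\epsilon/4)n'$.

A satisfying labeling makes every $y_{v,\omega}$ binary, and gives value $tn'$.

Suppose instead that the game has value at most $\sigma$. Drawing labels independently from any feasible $z$ shows that $\mathbf E_v\|z_v\|_2^2\le\sigma$, where $v$ is a random right vertex. Hence $\mathbf E_{v,\omega}(y_{v,\omega}-t)^2\le\sigma$, and the objective is at most $(f(t)+\epsilon\rho/4)n'$.

The two cases differ by at least $(1-\epsilon/2)\rho n'>(1-\epsilon)m\rho$. □

## References

Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research 1(3)

Bansal N, Korula N, Nagarajan V, Srinivasan A (2012) Solving packing integer programs via randomized rounding with alterations. Theory of Computing 8

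Barman S, Fawzi O, Fermé P (2021) Tight approximation guarantees for concave coverage problems. In: STACS. arXiv:2010.00970

Bi Y, Tang A (2016) Refined Shapley-Folkman lemma and its application in duality gap estimation. arXiv:1610.05416

Blumer A, Ehrenfeucht A, Haussler D, Warmuth M (1989) Learnability and the Vapnik-Chervonenkis dimension. Journal of the ACM 36(4)

Chekuri C, Khanna S (2004) On multidimensional packing problems. SIAM Journal on Computing 33(4)

Chekuri C, Quanrud K, Torres M (2020) $\ell_1$-sparsity approximation bounds for packing integer programs. Mathematical Programming 183

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. In: STOC

Dubois-Taine B, d'Aspremont A (2024) Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282

Fazel M, Chiang M (2005) Network utility maximization with nonconcave utilities using sum-of-squares method. In: IEEE Conference on Decision and Control

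Feige U (1998) A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45(4)

Hazan E, Safra S, Schwartz O (2006) On the complexity of approximating $k$-set packing. Computational Complexity 15(1)

Hui J (1988) Resource allocation for broadband networks. IEEE Journal on Selected Areas in Communications 6(9)

Kelly F (1991) Effective bandwidths at multi-class queues. Queueing Systems 9

Lee E, Svensson O, Thiery T (2025) Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In: STOC

Lee JW, Mazumdar R, Shroff N (2005) Non-convex optimization and rate control for multi-class services in the Internet. IEEE/ACM Transactions on Networking 13(4)

Makarychev K, Sviridenko M (2014) Optimization problems with diseconomies of scale via decoupling. arXiv:1404.3248

Raghavan P (1988) Probabilistic construction of deterministic algorithms: approximating packing integer programs. Journal of Computer and System Sciences 37(2)

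Raghavan P, Thompson C (1987) Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7(4)

Raz R (1998) A parallel repetition theorem. SIAM Journal on Computing 27(3)

Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. In: STOC

Tropp J (2012) User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12(4)

Udell M, Boyd S (2014) Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158

Udell M, Boyd S (2015) Maximizing a sum of sigmoids. Manuscript, Stanford University
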